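\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\title[The potential of charges on a line]{A short analysis of a fast
algorithm for the potential of charges on a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gimbutas, Marshall and Rokhlin gave a fast algorithm for the sums
$$
u_j = \sum_{i \neq j} \frac{\alpha_i}{x_i - x_j}, \quad j = 1,\ldots,n,
$$
where $x_1 < \cdots < x_n$ lie in $[a,b]$. Its analysis rests on approximating
$1/r$ on $[\delta(b-a),b-a]$ by $\mathcal{O}(\log(\delta^{-1})
\log(\varepsilon^{-1}))$ exponentials. We obtain such an approximation, with
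relative error $\varepsilon$, by truncating one explicit identity. The proof
uses only the geometric and binomial series. It gives their accuracy and
complexity theorem, in exact arithmetic, with a stronger and scale invariant
error bound. Their absolute error bound follows when $\delta(b-a) \ge 1$,
which includes the normalization made in their proof. In general the absolute
bound requires an additional term in the operation count, and an example shows
that for this algorithm the term cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Introduction}
Let real charges $\alpha_1,\ldots,\alpha_n$ be placed at points $x_1 < \cdots
< x_n$ of an interval $[a,b]$, and consider the potentials
\begin{equation} \label{potential}
u_j = \sum_{i \neq j} \frac{\alpha_i}{x_i - x_j}, \quad \text{for} \quad
j = 1,\ldots,n.
\end{equation}
The algorithm of Gimbutas, Marshall and Rokhlin \cite{GMR} adds up directly
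the terms with $|x_i - x_j| \le \delta(b-a)$. In the other terms it replaces
the reciprocal of the distance $r = |x_i - x_j|$ by an exponential sum
\begin{equation} \label{expsum}
S(r) = \sum_{\nu=1}^m w_\nu e^{-r t_\nu},
\end{equation}
after which all of these terms can be accumulated in $\mathcal{O}(nm)$
operations. The substance of the main theorem of \cite{GMR} is that $m =
\mathcal{O}(\log(\delta^{-1}) \log(\varepsilon^{-1}))$ nodes $t_\nu$ and
weights $w_\nu$ suffice for accuracy $\varepsilon$.

This paper gives a short proof of that fact, with accuracy measured by the
relative error of $S$. We write $1/r$ exactly as a sum of
$\mathcal{O}(\log(\delta^{-1}))$ series of positive terms, in which every term
is at most half of the one before it. Keeping $p$ terms of each series loses
at most the fraction $2^{-p}$ of the total, and what is kept from each series
is a combination of $p$ exponentials. No other estimate is needed, see Lemma
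\ref{mainlem}.

\subsection{Relation to past work} \label{past}
The algorithm is that of \cite{GMR}, which builds on work of Yarvin and
Rokhlin \cite{YR}, among others. In \cite{GMR} the sum \eqref{expsum} is a
quadrature for $1/r = \int_0^\infty e^{-rt} dt$. Its existence is proved by
Chebyshev interpolation on dyadic intervals, an inequality of Stirling type,
and Kre\u{\i}n's theorem on Gaussian quadratures for Chebyshev systems.

There are two other standard ways to discretize this integral. Beylkin and
Monz\'on \cite{BM} apply the trapezoidal rule in the variable $\log t$. The
analysis uses Poisson summation, the decay of the Gamma function on vertical
lines, and two tail estimates, see also McLean \cite{McLean}; it gives
$\mathcal{O}(\log(\varepsilon^{-1}) \log(\varepsilon^{-1}\delta^{-1}))$ terms,
which is more than the theorem allows when $\varepsilon$ is very small.
Sachdeva and Vishnoi \cite{SV} treat the same rule by the Euler--Maclaurin
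formula. The second way, and the simplest earlier route that we know, is to
use Gaussian quadrature on dyadic panels, as Jiang, Zhang, Zhang and Zhang
\cite{JZZZ} do for other powers of $r$. Their count has an extra term
$\log(\varepsilon^{-1}) \log\log(\varepsilon^{-1})$, which comes from the
choice of the first panel and not from the method. This route needs the
Gaussian rules and their remainder formula, Stirling's formula, and separate
estimates for the first panel, the remaining panels, and the tail. Much better
constants than ours were obtained by Braess and Hackbusch \cite{BH} from the
theory of best rational approximation. The recent Gauss--Laguerre
construction of Plonka, Riebe and Cuyt \cite{PRC} uses a different sum on each
interval of a geometric partition, whereas the algorithm requires a single
sum.

The work closest to our proof is that of O.~Costin and R.~D.~Costin \cite{CC},
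continued with Castillo in \cite{CCC}, on the dyadic identity
\begin{equation} \label{costin}
\frac{1}{r} = \frac{1}{1 - e^{-r}} - \sum_{k=1}^\infty
\frac{2^{-k}}{1 + e^{-r/2^k}}.
\end{equation}
They use it to build geometrically convergent factorial series, and to express
the inverse of a positive operator through its semigroup. Our formula
\eqref{dyadic} is a rearrangement of the telescoping step in \cite[Lemma
5]{CC}. We expand its summands by Euler's transformation, and the Laplace
transform of that expansion appears in \cite[\S 9.1]{CC}. Our other
ingredient, \eqref{adams}, is the classical generating function of the
Adams--Bashforth coefficients \cite[\S III.1]{HNW}. What we add is the
combination: the series \eqref{adams} replaces the infinite tail of
\eqref{costin}, so that the number of scales does not depend on $\varepsilon$,
and all the resulting series obey the same relative truncation bound. We have
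not seen this argument elsewhere.

\subsection{Motivation}
The Riemann sum $e^{-r} + e^{-2r} + \cdots$ for $\int_0^\infty e^{-rt} dt$ is
already a sum of exponentials, but it has two defects. First, it is not equal
to $1/r$. However, the discrepancy is a power series in $1 - e^{-r}$, which
converges quickly if $r$ is not large. Second, it converges slowly if $r$ is
small. Doubling the step doubles the rate of decay, and changes the sum by the
alternating series $e^{-r} - e^{-2r} + \cdots$, which Euler's transformation
makes rapidly convergent for every $r > 0$. After about $\log_2(\delta^{-1})$
doublings, no slowly convergent series is left.

\section{Main result}

\subsection{Main result}
An operation is an arithmetic operation, a comparison, or an evaluation of the
exponential function, performed exactly. As in \cite{GMR}, the nodes and
weights are tabulated in advance; the cost of tabulating ours is given in \S
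\ref{table}.

\begin{theorem} \label{thm}
Let $x_1 < \cdots < x_n$ lie in $[a,b]$, let $\alpha_1,\ldots,\alpha_n \in
\mathbb{R}$, and let $0 < \delta, \varepsilon \le 1/2$. Put
$$
d := \delta(b-a) \quad \text{and} \quad
N_\delta := \sum_{j=1}^n \#\{ i : |x_i - x_j| < d \}.
$$
There are explicit nodes and weights, depending only on $\delta$,
$\varepsilon$ and $b-a$, with which the algorithm of \S \ref{algo} takes
\begin{equation} \label{cost}
\mathcal{O}\left( n \log(\delta^{-1}) \log(\varepsilon^{-1}) + N_\delta \right)
\end{equation}
operations, where the implied constant is absolute, and returns values
$\tilde{u}_j$ with
\begin{equation} \label{relative}
|\tilde{u}_j - u_j| \le \varepsilon \sum_{i \,:\, |x_i - x_j| > d}
\frac{|\alpha_i|}{|x_i - x_j|} \le \frac{\varepsilon}{d} \sum_{i=1}^n
|\alpha_i|, \quad \text{for} \quad j = 1,\ldots,n.
\end{equation}
In particular, if $d \ge 1$, then
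\begin{equation} \label{absolute}
|\tilde{u}_j - u_j| \le \varepsilon \sum_{i=1}^n |\alpha_i|,
\quad \text{for} \quad j = 1,\ldots,n.
\end{equation}
\end{theorem}

We prove the theorem in \S \ref{complete}. The bound $1/2$ only keeps the
logarithms away from zero: if a parameter exceeds $1/2$, use the value $1/2$
in its place when choosing the nodes and weights, and in the logarithm.

Theorem 2.1 of \cite{GMR} consists of \eqref{cost} and \eqref{absolute}, and
is printed without a condition on $d$. Its proof rescales to $d = 1$, see
\cite[Lemma 4.5]{GMR}. But \eqref{absolute} is not invariant under rescaling,
and on returning to the original interval it becomes the last bound in
\eqref{relative}. Thus Theorem \ref{thm} contains all that the argument of
\cite{GMR} gives. The first bound in \eqref{relative} is stronger, and
controls the relative error reported in the experiments of \cite[\S
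5.1]{GMR}. For the absolute error on an arbitrary interval we have the
following.

\begin{corollary} \label{cor}
In the setting of Theorem \ref{thm}, and for any value of $d$, the algorithm
with suitable explicit nodes and weights achieves \eqref{absolute} in
$$
\mathcal{O}\left( n \log(\delta^{-1}) \left( \log(\varepsilon^{-1}) +
\log \max\{1,d^{-1}\} \right) + N_\delta \right)
$$
operations. This count reduces to \eqref{cost} whenever $d \ge \varepsilon$.
\end{corollary}

The term involving $d$ cannot be dropped, however the nodes and weights are
chosen.

\begin{proposition} \label{prop}
Let $q$ be a sufficiently large integer, $\delta = e^{-12q}$, and $[a,b] =
[-1/2,1/2]$. There are $n = 2q^2$ points in $[a,b]$, with $N_\delta = n$, that
have the following property. If the algorithm, run with a fixed set of $m$
nodes and weights, satisfies \eqref{absolute} with $\varepsilon = 1/2$ for all
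charges at these points, then
$$
m \ge q^2 = \frac{\log^2(\delta^{-1})}{144}.
$$
\end{proposition}

\begin{remark}
The algorithm takes at least $nm$ operations. Hence the statement printed in
\cite{GMR}, if read with no normalization at all, is false even for an
interval of length one. Proposition \ref{prop} is included only to explain the
form of Theorem \ref{thm}, and plays no part in its proof.
\end{remark}

\section{Algorithm} \label{algo}

\subsection{High level summary}
We recall the algorithm of \cite[\S 3]{GMR}. Its output is $\tilde{u}_j =
\tilde{u}_j^+ + \tilde{u}_j^-$, where a forward pass produces the contribution
$\tilde{u}_j^+$ of the charges to the left of $x_j$, and a backward pass
produces the contribution $\tilde{u}_j^-$ of those to the right. The backward
pass is the forward pass applied after the reflection $x \mapsto -x$, with the
signs of the results reversed.

\subsection{Detailed description}
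Let $S$ be any sum of the form \eqref{expsum}. The forward pass keeps an index
$J$, which marks the last point farther than $d$ to the left of the current
point, together with the $m$ numbers
\begin{equation} \label{invariant}
g_\nu = \sum_{i=1}^J \alpha_i e^{-(x_J - x_i) t_\nu}, \quad \text{for} \quad
\nu = 1,\ldots,m.
\end{equation}

\begin{algorithm}[Forward pass]
Start with $J = 0$, $x_0 = a$, and $g_1 = \cdots = g_m = 0$. For $j =
1,\ldots,n$, perform two steps.
\begin{enumerate}[\quad 1.]
\item While $x_j - x_{J+1} > d$, replace every $g_\nu$ by $\alpha_{J+1} +
e^{-(x_{J+1} - x_J) t_\nu} g_\nu$, and then increase $J$ by one.
\item Output
$$
\tilde{u}_j^+ = - \sum_{\nu=1}^m w_\nu g_\nu e^{-(x_j - x_J) t_\nu}
+ \sum_{i=J+1}^{j-1} \frac{\alpha_i}{x_i - x_j}.
$$
\end{enumerate}
\end{algorithm}

Step 1 preserves \eqref{invariant}, so the sum over $\nu$ in Step 2 equals
$\sum_{i \le J} \alpha_i S(x_j - x_i)$. Adding the two passes, and writing
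$r_{ij} = |x_i - x_j|$, we get
\begin{equation} \label{error}
\tilde{u}_j - u_j = \sum_{i \,:\, r_{ij} > d} \operatorname{sgn}(x_i - x_j)
\, \alpha_i \left( S(r_{ij}) - \frac{1}{r_{ij}} \right).
\end{equation}
In one pass $J$ increases fewer than $n$ times, so the updates and the sums
over $\nu$ cost $\mathcal{O}(nm)$. For each $j$, all but at most one of the
points in the sum over $i$ in Step 2 are at distance less than $d$ from $x_j$.
The whole algorithm therefore takes $\mathcal{O}(nm + N_\delta)$ operations.

\section{Proof of main result}

\subsection{Organization}
Two identities are derived in \S \ref{prelim}. They are combined and truncated
in \S \ref{tech}, and Theorem \ref{thm} follows in \S \ref{complete}.
Corollary \ref{cor} and Proposition \ref{prop} are treated afterwards, in \S
\ref{proofcor} and \S \ref{proofprop}.

\subsection{Preliminaries} \label{prelim}
Let $r > 0$, and write $y = e^{-r}$ and $y_k = y^{2^k}$. For $0 \le s \le 1$
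the binomial series of $y^{-s} = (1 - (1-y))^{-s}$ has nonnegative terms, so
it may be integrated term by term:
\begin{equation} \label{adams}
\frac{1-y}{ry} = \int_0^1 y^{-s} ds = \sum_{l=0}^\infty \gamma_l (1-y)^l,
\qquad \gamma_l := \int_0^1 \frac{s(s+1) \cdots (s+l-1)}{l!} \, ds.
\end{equation}
Passing from $l$ to $l+1$ multiplies the last integrand by $(s+l)/(l+1) \le
1$. Hence $1 = \gamma_0 \ge \gamma_1 \ge \gamma_2 \ge \cdots \ge 0$.

Next, $K$ applications of the identity $\frac{y}{1-y} = \frac{y}{1+y} +
\frac{2y^2}{1-y^2}$ give
\begin{equation} \label{dyadic}
\frac{y}{1-y} = \sum_{k=0}^{K-1} \frac{2^k y_k}{1 + y_k} +
\frac{2^K y_K}{1 - y_K}.
\end{equation}

\subsection{Technical lemma} \label{tech}

\begin{lemma} \label{mainlem}
For all integers $K, p \ge 1$ there is a linear combination $Q(y)$ of the
monomials $y^{2^k l}$, where $0 \le k \le K$ and $1 \le l \le p$, such that
$$
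0 \le \frac{1}{r} - Q(e^{-r}) \le \frac{2^{-p}}{r},
\quad \text{for} \quad 2^{-K} \log 2 \le r \le \log 2.
$$
\end{lemma}

\begin{proof}
Multiply \eqref{adams} by $y/(1-y)$, and rewrite the term $l = 0$ by
\eqref{dyadic}. Expanding the fractions as geometric series, we obtain
\begin{equation} \label{identity}
\frac{1}{r} = y \sum_{l=0}^\infty \gamma_{l+1} (1-y)^l
+ \sum_{k=0}^{K-1} 2^{k-1} y_k \sum_{l=0}^\infty
\left( \frac{1-y_k}{2} \right)^l
+ 2^K y_K \sum_{l=0}^\infty y_K^l.
\end{equation}
Let $Q(y)$ be the result of keeping only the terms with $l < p$. Each of the
$K+2$ series, together with the factor in front of it, becomes a polynomial in
one of $y_0,\ldots,y_K$ of degree at most $p$ with no constant term. So $Q$
has the required form.

The assumption on $r$ says that $1 - y \le 1/2$ and $y_K \le 1/2$. Thus every
series in \eqref{identity} has the form $\sum c_l z^l$ with $c_0 \ge c_1 \ge
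\cdots \ge 0$ and $0 \le z \le 1/2$, and for such a series
$$
0 \le \sum_{l=p}^\infty c_l z^l = z^p \sum_{l=0}^\infty c_{l+p} z^l
\le 2^{-p} \sum_{l=0}^\infty c_l z^l.
$$
The factors in front are positive, so the discarded part of \eqref{identity}
lies between $0$ and $2^{-p}$ times the whole, which is $1/r$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm}} \label{complete}
Take $K = \lceil \log_2 (\delta^{-1}) \rceil$ and $p = \lceil \log_2
(\varepsilon^{-1}) \rceil$ in Lemma \ref{mainlem}, and set
\begin{equation} \label{defS}
S(r) := h \, Q(e^{-hr}), \quad \text{where} \quad h := \frac{\log 2}{b-a}.
\end{equation}
This is a sum of $m \le (K+1)p$ exponentials, so the count $\mathcal{O}(nm +
N_\delta)$ of \S \ref{algo} gives \eqref{cost}. If $d \le r \le b-a$, then the
lemma applies to $hr$, and gives $|S(r) - 1/r| \le \varepsilon/r$. Inserting
this bound in \eqref{error} proves \eqref{relative}. \qed

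\subsection{Proof of Corollary \ref{cor}} \label{proofcor}
Apply Theorem \ref{thm} with $\varepsilon \min\{1,d\}$ in place of
$\varepsilon$. Then \eqref{relative} implies \eqref{absolute}, and
\eqref{cost} becomes the stated count. \qed

\subsection{Proof of Proposition \ref{prop}} \label{proofprop}
We use the classical formula for the inverse of a Cauchy matrix
\cite{Schechter}: if $s_1,\ldots,s_N$ are distinct positive numbers and
$C_{ij} = 1/(s_i + s_j)$, then $C$ is invertible, and
\begin{equation} \label{cauchy}
(C^{-1})_{ij} = \frac{4 s_i s_j}{s_i + s_j} \beta_i \beta_j,
\quad \text{where} \quad
\beta_i = \prod_{k \neq i} \frac{s_i + s_k}{s_i - s_k}.
\end{equation}
Let $N = q^2$ and $s_i = e^{-10q - i/q}$, and take the points $\pm
s_1,\ldots,\pm s_N$. Consecutive points are at least $e^{-11q}/q > \delta$
apart, so $N_\delta = n$. We estimate $\beta_i$ in the manner familiar from
Newman's work on rational approximation \cite{Newman}. Its factors have
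modulus $\coth(|i-k|/(2q))$, and $\log \coth$ is positive and decreasing on
$(0,\infty)$, so
$$
\log |\beta_i| \le 2 \sum_{k=1}^\infty \log \coth \frac{k}{2q}
\le 2q \int_0^\infty \log \coth \frac{t}{2} \, dt
= 4q \sum_{k \text{ odd}} \frac{1}{k^2} = \frac{\pi^2 q}{2}.
$$
Since $4 s_i s_j/(s_i + s_j) \le s_i + s_j \le 2e^{-10q}$, formula
\eqref{cauchy} shows that all entries of $C^{-1}$ have modulus at most $2
e^{(\pi^2 - 10) q}$.

Let $S$ be the exponential sum used by the algorithm, and put $A_{ij} = S(s_i
+ s_j)$. Place a single unit charge at $s_i$, and consider the output at
$-s_j$. By \eqref{error} and \eqref{absolute} we have $|C_{ij} - A_{ij}| \le
1/2$. Each exponential contributes a matrix of rank at most one to $A$. So if
$m < N$, then $Av = 0$ for some $v$ with $\|v\|_\infty = 1$, and
$$
1 = \| C^{-1} (C - A) v \|_\infty \le q^4 e^{(\pi^2 - 10) q}.
$$
As $\pi^2 < 10$, this is impossible for large $q$. \qed

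\section{Implementation details}

\subsection{Computing nodes and weights} \label{table}
By \eqref{defS}, each monomial $c y^e$ of $Q$ supplies the node $he$ and the
weight $hc$. The coefficients $c$ are rational and easy to find. Multiply
\eqref{adams} by $r/(1-y) = \sum_{l \ge 0} (1-y)^l/(l+1)$, and compare the
result with $1/y = \sum_{l \ge 0} (1-y)^l$. This gives the recurrence
$$
\sum_{i=0}^l \frac{\gamma_i}{l+1-i} = 1, \quad \text{so that} \quad
\gamma_1 = \frac{1}{2}, \quad \gamma_2 = \frac{5}{12}, \quad
\gamma_3 = \frac{3}{8}, \quad \ldots
$$
Up to the factor $2^{k-1}$, the $K$ truncated middle series of
\eqref{identity} are one polynomial evaluated at $y_0,\ldots,y_{K-1}$. Only
two polynomials of degree $p$ therefore need to be expanded, and the whole
table takes $\mathcal{O}(p^2 + Kp)$ operations. For example, $K = 1$ and $p =
2$ give $Q(y) = \frac{5}{3} y + \frac{4}{3} y^2 + 2 y^4$.

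\begin{remark}
These nodes and weights were chosen for the sake of the proof. The first
truncated series in \eqref{identity} has large coefficients of alternating
sign when $p$ is large, and we make no claim about rounding errors. For
floating point computation, the much shorter rules computed in \cite[\S
5.2]{GMR} remain preferable.
\end{remark}

\end{document}
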